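# Exact Distributed Time-Varying Resource Allocation with Hölder Data under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Time-Varying Resource Allocation (TVRA) over a connected graph, with convex costs, global affine equalities, global convex inequalities, and convex Local Feasibility Constraints (LFCs). We assume Slater's condition, a nonempty bounded optimal set, and data that are locally Hölder in time with any exponent. The optimal trajectory may then have infinite variation. We construct a finite-dimensional distributed estimator with a locally bounded right-hand side, in which each agent evaluates a local proximal map. Started from zero, with any positive gains $\gamma,\beta$, its output is exactly optimal at almost every time in the sliding-mode sense. From other initial states, this holds after time $4/\gamma$ if $\beta$ is large enough. When the optimizer is unique, a local controller makes an agent's decision variable equal to its optimal trajectory within a further time $\pi/\gamma$, from any initial value, provided its tracking gain is at least twice the speed of that trajectory. No condition is placed on active-set switching, on the multipliers, or on the speeds of the other agents. The output of the Euler-discretized estimator, started from zero, converges in measure to the optimal set.

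## I. Introduction

In TVRA, a network of agents shares limited resources while prices, demands, and operating limits change. Each agent knows only its own data, yet the network must follow the optimizer of the whole problem. Inequality constraints make exact tracking difficult. The active set may change infinitely often, the multipliers may jump, and the optimal trajectory need not be absolutely continuous, even when the data are continuously differentiable.

### A. Related works

Prediction-correction methods differentiate the optimality conditions to anticipate the motion of the optimizer. With barrier functions, they handle inequality constraints asymptotically [2], [3]. A centralized fixed-time method is given in [4] under strict complementarity and linear independence of the active constraints. Finite-, fixed-, and predefined-time designs for distributed TVRA appear in [5]–[7].

For linearly coupled inequalities, Tan *et al.* [8] obtain finite-time tracking of slowly varying quadratic programs whose local problems satisfy a linear independence condition. Yong and Pati [9] allow fast variation and converge exponentially to an arbitrarily small neighborhood of the optimum, under strong convexity and a rank condition at every agent. Without such qualifications, Robinson's counterexample shows that the optimizer need not be Lipschitz; see [10].

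The closest work is that of Xu, Gong, Ding, and Parisio [1], who combine projection with switched feedforward laws. Their main result [1, Theorem 3] asserts fixed-time convergence between sufficiently separated switching instants, and global asymptotic stability when the switching sequence is finite. It requires smooth strongly convex costs, a full-rank allocation matrix at each agent, and six gains that dominate closed-loop signals. Global nonlinear inequalities are left open there.

### B. Contributions

We keep the estimator-controller structure of [1], but estimate the optimizer itself instead of its derivative. Under Assumptions 1–3 below, we prove the following.

1. **Exactness for rough optimizers** (Theorems 1–3). Started from zero, the estimator delivers the exact optimizer in the sliding-mode sense. It uses no bound on the data, their rates, the multipliers, or the network size. Costs may be nonsmooth and merely convex, and global inequalities may be nonlinear. To our knowledge, no earlier exact distributed tracking result covers optimizers of infinite variation.
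2. **Global fixed-time tracking** (Theorem 5). If the optimizer is unique, every agent whose gain is at least twice the speed of its own optimal trajectory tracks it exactly within time $\pi/\gamma$, however the active set switches. Without a speed bound, its error is within a factor $5/2$ of the uniform error of any locally feasible trajectory whose speed is at most one third of the gain.
3. **Local feasibility** (Theorem 4). The fixed-time entry and forward invariance of [1] are retained, under a similar bound on the motion of the local sets.

The price is that each agent solves a small strongly convex program, where [1] computes a projection and a Hessian inverse.

Section II collects the background, and Section III gives the algorithm and its analysis. Section IV works out two examples, Section V concludes, and Section VI contains the deferred proofs.

## II. Preliminaries

### A. Notations and Graph Theory

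The Euclidean norm is $\|\cdot\|$. We set $\operatorname{sat}(v)=v/\max\{1,\|v\|\}$ and $\operatorname{sgn}(v)=v/\|v\|$, with $\operatorname{sgn}(0)=0$. The agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, are the vertices of a graph $\mathcal G$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. A variable without its agent index denotes the stacked vector.

### B. Convex and Nonsmooth Analyses

We use the following standard facts [11]. If $X$ is closed and convex and $v\in X$, the projection $\mathcal P_X$ satisfies

$$\langle x-\mathcal P_Xx,\,x-v\rangle\ge0,\qquad \|\mathcal P_Xx-v\|^2\le\|x-v\|^2-\|x-\mathcal P_Xx\|^2. \tag{1}$$

Let $K$ be a closed convex cone with polar $K^\circ$. Moreau's decomposition $v=\mathcal P_Kv+\mathcal P_{K^\circ}v$ is the unique way to write $v$ as a sum of orthogonal elements of $K$ and $K^\circ$. The function $\frac12\|\mathcal P_Kv\|^2$ is convex with gradient $\mathcal P_Kv$. For a closed proper convex function, both $\operatorname{prox}$ and $2\operatorname{prox}-I$ are nonexpansive.

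**Definition 1 (Solution).** Let $F$ be measurable and locally bounded. A solution of $\dot\xi=F(\xi,t)$ is a locally absolutely continuous function that satisfies, for almost all $t$,

$$\dot\xi(t)\in\operatorname{co}\Big\{\lim_{k\to\infty}F(\xi^k,t_k)\ :\ (\xi^k,t_k)\to(\xi(t),t)\Big\}. \tag{2}$$

Every Filippov solution is a solution in this sense, and our theorems hold for all solutions. Filippov solutions exist locally, solutions can be continued while they are bounded, and uniform limits of Euler polygons with vanishing step solve (2) [12, §§7–8].

### C. Fixed-Time Stability

The next lemma is a limiting case of the usual fixed-time criterion [13].

**Lemma 1.** Let $V$ be locally absolutely continuous and let $\gamma,c>0$. Suppose that $\dot V\le-\gamma(c+V^2)$ for almost all $t\ge t_0$ with $V(t)>0$. Then $V\le0$ is reached by time $t_0+\pi/(2\gamma\sqrt c)$, and once reached it persists.

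*Proof.* While $V>0$, the function $\arctan(V/\sqrt c)$ decreases at rate at least $\gamma\sqrt c$. ∎

## III. Main Results

We study the problem

$$
\begin{aligned}
\min_{x\in\mathbb R^{Nn}}\ &\sum_{i=1}^N f_i(x_i,t)\\
\text{s.t. }\ &\sum_{i=1}^N\big(A_i(t)x_i-b_i(t)\big)=\mathbf 0_l,\qquad \sum_{i=1}^N c_i(x_i,t)\preceq\mathbf 0_{l'},\\
&x_i\in X_i(t)=\{v\in\mathbb R^n: g_{i,m}(v,t)\le0,\ m=1,\dots,M\}.
\end{aligned}\tag{3}
$$

The problem in [1] has $l'=0$ and constant $A_i$. Put $h_i=\operatorname{col}(A_ix_i-b_i,c_i)$ and $K=\mathbb R^l\times\mathbb R_+^{l'}$. The global constraints then read $\sum_ih_i\in K^\circ$.

**Assumption 1.** The functions $f_i$, $g_{i,m}$, and the components of $c_i$ are finite and convex in $x_i$. On every bounded set of $(x_i,t)$, the functions $f_i,h_i,g_{i,m}$ are Hölder in $t$, uniformly in $x_i$, with some positive exponent.

**Assumption 2.** The graph $\mathcal G$ is undirected and connected.

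**Assumption 3.** For each $t\ge0$, the optimal set $X^\star(t)$ is nonempty and bounded, and Slater's condition holds. That is, $[A_1(t)\ \cdots\ A_N(t)]$ has rank $l$, and some feasible point satisfies all inequalities strictly.

Given Slater's condition, the requirement on $X^\star(t)$ is automatic if the costs are strongly convex or the sets $X_i(t)$ are bounded.

Under Assumption 3, the optimal value is finite for all small perturbations of the global constraints. Hence the set $\Lambda^\star(t)$ of their multipliers is nonempty and bounded [14, Theorems 23.4 and 29.1]. By [14, §28], $(x,\bar\lambda)\in X^\star(t)\times\Lambda^\star(t)$ if and only if

$$x_i\in\arg\min_{X_i(t)}\big\{f_i(\cdot,t)+\langle\bar\lambda,h_i(\cdot,t)\rangle\big\}\ \ \forall i,\qquad K\ni\bar\lambda\perp\sum_ih_i(x_i,t)\in K^\circ. \tag{4}$$

### A. Distributed Estimator

Let $w_i$ consist of a block $w_{i0}\in\mathbb R^n$ and a block $w_{ij}\in\mathbb R^{l+l'}$ for each $j\in\mathcal N_i$. With $\sigma_i=\sum_{j\in\mathcal N_i}w_{ij}$, define

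$$u_i=\arg\min_{v\in X_i(t)}\Big\{f_i(v,t)+\tfrac12\|v-w_{i0}\|^2+\tfrac1{2d_i}\big\|\mathcal P_K\big(h_i(v,t)-\sigma_i\big)\big\|^2\Big\}, \tag{5a}$$

$$\lambda_i=\tfrac1{d_i}\mathcal P_K\big(h_i(u_i,t)-\sigma_i\big), \tag{5b}$$

$$R_{i0}(w,t)=2u_i-w_{i0},\qquad R_{ij}(w,t)=-w_{ji}-2\lambda_j. \tag{5c}$$

Write $E(w,t)=w-R(w,t)$. The map $R$ is a Peaceman–Rachford operator [15] and is not new. Its local problem is a proximal form of dual consensus ADMM [16], and its edge variables are those of the primal-dual method of multipliers [17].

**Lemma 2.** Under Assumptions 1–3, the following hold.

1. The maps $u,\lambda,R$ are continuous in $(w,t)$, and $R(\cdot,t)$ is nonexpansive. Also, $\mathcal P_{X_i(t)}v$ is continuous in $(v,t)$.
2. For each $T>0$ there are $B,H,\alpha>0$ such that, for every $s\in[0,T]$, some $\bar w$ with $\|\bar w\|\le B$ satisfies $\|E(\bar w,t)\|\le H|t-s|^\alpha$ for all $t\in[0,T]$.
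3. Suppose $t_k\to t$ and $E(w^k,t_k)\to0$, where $w^k$ may be unbounded. Along a subsequence, $u(w^k,t_k)$ converges to a point of $X^\star(t)$, and all $\lambda_i(w^k,t_k)$ converge to a common point of $\Lambda^\star(t)$.

*Proof.* See Appendix A. ∎

Agent $i$ holds a vector state $y_i$, of the same size as $w_i$, and a scalar state $\tau_i$ with $\tau_i(0)\ge0$. Let $\varepsilon(\tau)=e^{-1/\tau}$ for $\tau>0$ and $\varepsilon(\tau)=0$ otherwise. For gains $\gamma,\beta>0$, the estimator is

$$s_i=\frac{y_i}{\max\{\|y_i\|,\varepsilon(\tau_i)\}},\qquad w_i=\frac{2s_i}{\tau_i},\qquad r_i=\min\{1,\|E_i(w,t)\|^2\}, \tag{6a}$$

$$\dot y_i=\gamma\big[\operatorname{sat}\big(\tau_iR_i(w,t)\big)-2s_i-\|y_i\|y_i\big], \tag{6b}$$

$$\dot\tau_i=\begin{cases}\gamma&\text{if }2\tau_i\le\max\{0,\max_{j\in\mathcal N_i}\tau_j\},\\ \gamma\big(r_i-\beta\sqrt{\tau_i}-\tau_i^2\big)&\text{otherwise.}\end{cases} \tag{6c}$$

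Here $s_i=0$ if $y_i=0$, and $w_i=0$ if $\tau_i\le0$. The outputs are $u_i$ and $\lambda_i$.

The right-hand side has no algebraic loop. It is bounded on bounded sets of states, by a constant independent of the data. Agent $j$ sends only $w_{ji}+2\lambda_j$ and $\tau_j$ to agent $i$. This is $l+l'+1$ numbers, compared with $l^2+3l$ in [1].

**Remark 1.** Equation (6b) is a unit-vector feedback with a boundary layer of width $\varepsilon(\tau_i)$. Inside the layer, $w_i$ follows a fixed-point flow for $R$ at a rate of order $1/\varepsilon(\tau_i)$. By (6c), the layer can stay closed only if the residual vanishes. Variable boundary layers go back to [18], feedback through ratios of vanishing states occurs in [19], and scaling by accumulated squared residuals is familiar from [20].

We first record some consequences of (6). In both branches, the right-hand side of (6c) is at most $\gamma$ and at least

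$$\gamma\big(r_i-\beta|\tau_i|^{1/2}-\tau_i^2\big). \tag{7}$$

Since $\dot\tau_i=\gamma$ when $\tau_i<0$, each $\tau_i$ stays nonnegative. Let $\mu=\max_i\tau_i$. If $\mu>0$, any agent attaining the maximum uses the second branch of (6c) at all nearby states. If $\tau_j>2\tau_i$ for a neighbor $j$, agent $i$ uses the first branch at all nearby states. Thus, almost everywhere,

$$\dot\mu\le-\gamma(1+\mu^2)\quad\text{if }\mu>4/\beta^2, \tag{8a}$$

$$\dot\tau_j-2\dot\tau_i\le-\gamma\quad\text{if }j\in\mathcal N_i\text{ and }\tau_j>2\tau_i, \tag{8b}$$

$$\tfrac{d}{dt}\|y_i\|\le-\gamma(1+\|y_i\|^2)\quad\text{if }\|y_i\|>\varepsilon(\tau_i). \tag{8c}$$

In particular, all solutions of (6) are bounded.

Put $\bar\mu=\min\{4/\beta^2,1/6\}$. While $\mu\le\bar\mu$, we have $|\dot\tau_i|\le3\gamma$ and $0\le\varepsilon'(\tau_i)\le36e^{-6}<1/6$. Hence $\eta_i=\|y_i\|-\varepsilon(\tau_i)$ satisfies

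$$\dot\eta_i\le-\gamma\big(\tfrac12+\eta_i^2\big)\quad\text{if }\eta_i>0\text{ and }\mu\le\bar\mu. \tag{9}$$

The main estimate concerns the set

$$\Omega=\big\{(y,\tau):\ 0\le\tau_i\le\bar\mu,\ \ \|y_i\|\le\varepsilon(\tau_i),\ \ \tau_j\le2\tau_i\quad\forall i\in\mathcal N,\ j\in\mathcal N_i\big\}.$$

**Lemma 3.** Suppose Assumptions 1–3 hold, and let $T>0$. There is $a_*\in(0,1/12]$, depending only on $N,\gamma,T$ and the constants $B,H,\alpha$ of Lemma 2, with the following property. If $0<a\le a_*$ and a solution lies in $\Omega$ with $a/2\le\mu\le2a$ on $[t_1,t_2]\subset[0,T]$, then

$$\mu(t_2)-\mu(t_1)\le\frac a2-\gamma\beta\sqrt{a/2}\,(t_2-t_1). \tag{10}$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Consider the estimator (6) under Assumptions 1–3.

1. For any $\gamma,\beta>0$, a solution that is at the origin at some time remains there.
2. Let $a_*$ be given by Lemma 3 for $T=4/\gamma$, and let $\beta_*=2/\sqrt{a_*}$. If $\beta\ge\beta_*$, every solution with $\tau(0)\succeq0$ reaches the origin by time $4/\gamma$.

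*Proof.* 1) By (8a), (8b), and (9), a solution starting at the origin stays in $\Omega$ as long as $\mu\le1/6$. Suppose $\mu(T)>0$ at a later time $T$, and put $a=\min\{a_*,\mu(T)/2\}$. Let $t_2$ be the first time after the start at which $\mu=2a$. Let $t_1$ be the last time before $t_2$ at which $\mu=a$. Then (10) gives $a\le a/2$, a contradiction. Hence $\mu\equiv0$, and membership in $\Omega$ gives $y\equiv0$.

2) We have $\bar\mu=4/\beta^2\le a_*\le1/12$, so $\beta^2\ge48$. By (8a) and Lemma 1, $\mu\le\bar\mu$ from time $\pi/(2\gamma)$ on. By (8b), (9), and Lemma 1, the solution lies in $\Omega$ permanently after a further time $\pi/(\sqrt2\gamma)$.

Suppose now that $\mu(t_1)=a>0$. As long as we remain in $[0,T]$, inequality (10) shows that $\mu$ cannot reach $2a$ before $a/2$, and that it reaches $a/2$ within time $\sqrt{2a}/(\gamma\beta)$. The successive halvings take at most

$$\frac{\sqrt{2\bar\mu}}{\gamma\beta(1-2^{-1/2})}=\frac{4(1+\sqrt2)}{\gamma\beta^2}\le\frac{1+\sqrt2}{12\gamma}.$$

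Since $\pi/2+\pi/\sqrt2+(1+\sqrt2)/12<4$, they all occur within $[0,T]$. Thus $\mu$, and with it $y$, vanishes by time $4/\gamma$. ∎

The origin is a sliding mode of (6). As with a signum function at zero, the output there is defined by its effect, through (2), on the systems that it drives. The next theorem identifies this effect.

**Theorem 2.** Suppose Assumptions 1–3 hold. Let (6) drive a system $\dot\xi=G(\xi,u,\lambda,t)$, where $G$ is Borel measurable and bounded on bounded sets of $(\xi,t)$, uniformly in $u\in\prod_iX_i(t)$ and $\lambda$. Consider a solution whose estimator state is at the origin for $t\ge t_0$.

Then, for almost all $t\ge t_0$, $\dot\xi(t)$ is a convex combination of limits of $G(\xi^k,u^k,\lambda^k,t_k)$ along sequences such that

$$(\xi^k,t_k)\to(\xi(t),t),\qquad u^k\to x^\star\in X^\star(t),\qquad \lambda_i^k\to\lambda^\star\in\Lambda^\star(t)\ \ \forall i.$$

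In particular, if $X^\star(t)=\{x^\star(t)\}$ and $G=G(\xi,u,t)$ is continuous, then

$$\dot\xi(t)=G\big(\xi(t),x^\star(t),t\big)\quad\text{for almost all }t\ge t_0. \tag{11}$$

*Proof.* Fix $t>t_0$ at which (2) holds. The joint velocity is a finite convex combination, with positive weights, of limits of the right-hand side. Along each defining sequence, $\tau^k\to0$. By (7), the $\tau_i$-component of its limit is at least $\gamma\limsup_kr_i^k\ge0$.

Since $\dot\tau_i(t)=0$, all these components are zero. Hence $r_i^k\to0$ for every $i$ and every sequence in the combination, so $E(w^k,t_k)\to0$. Statement 3 of Lemma 2 gives the claim after passing to subsequences. ∎

Equation (11) holds for nonlinear $G$, so it says more than that $u$ has the correct average. Chattering between nonoptimal allocations is excluded. This property persists under sampling.

**Theorem 3.** Suppose Assumptions 1–3 hold, and let $\gamma,\beta>0$. Apply the explicit Euler method with step $\Delta$ to (6), starting from the origin, and let $u^\Delta$ be the output held between samples. As $\Delta\to0$, $\operatorname{dist}(u^\Delta(t),X^\star(t))\to0$ in measure on every bounded interval.

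*Proof.* The Euler polygons converge to zero uniformly on bounded intervals. Otherwise, stop a subsequence when it first reaches a fixed positive norm. The stopped polygons are equi-Lipschitz, and a limit of them gives a solution that leaves the origin. This contradicts Theorem 1.

Summing the increments of $\tau_i$ and using (7) now gives $\int_0^Tr_i^\Delta\,dt\to0$. Every sequence of vanishing steps therefore has a subsequence along which all $r_i^\Delta(t)\to0$ for almost every $t\in[0,T]$. At such a time, apply statement 3 of Lemma 2 with $t_k$ the latest sampling instant. It gives $\operatorname{dist}(u^\Delta(t),X^\star(t))\to0$ along that subsequence, which proves convergence in measure. ∎

**Remark 2.** Like signum-based consensus, (6) idealizes infinitely fast switching. Its right-hand side is locally bounded, but $w_i$ and the gain inside the layer are not bounded near the origin. Theorem 3 assumes one synchronous exchange per step and gives no rate. Delays are not covered.

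### B. Distributed Controller with LFCs

Let $\tilde x_i=x_i-\mathcal P_{X_i(t)}x_i$. Given continuous gains $\kappa_i(t),\kappa_i'(t)\ge0$, which may be constant, agent $i$ updates its decision variable by

$$\dot x_i=-\big[\kappa_i+\gamma(1+\|x_i\|^2)\big]\operatorname{sgn}(x_i-u_i)-\big[\kappa_i'+\gamma(1+\|\tilde x_i\|^2)\big]\operatorname{sgn}(\tilde x_i). \tag{12}$$

The feedback on $\tilde x_i$ follows [1], [21]. The first term uses only the direction of $x_i-u_i$, so Theorem 2 applies even when $X_i(t)$ is unbounded.

**Lemma 4.** Under Assumptions 1–3, every maximal solution of (6) and (12) with $\tau(0)\succeq0$ is defined for all $t\ge0$.

*Proof.* See Appendix C. ∎

**Theorem 4.** Consider (6) and (12) under Assumptions 1–3. Suppose that $D_i(v,t)=\operatorname{dist}(v,X_i(t))$ is locally Lipschitz, and that its upper right derivative in $t$ at $(x_i(t),t)$ is at most $\kappa_i'(t)$ for almost all $t$. This holds, for example, if $X_i(t)$ moves with Hausdorff speed at most $\kappa_i'(t)$.

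Then $x_i(t)\in X_i(t)$ for all $t\ge\pi/(2\gamma)$. If $x_i(0)\in X_i(0)$, this holds for all $t\ge0$.

*Proof.* Let $V(t)=D_i(x_i(t),t)$. Where $D_i>0$, its gradient in the first argument is $\operatorname{sgn}(\tilde x_i)$, which is jointly continuous there by Lemma 2. Hence $\dot V\le\langle\operatorname{sgn}(\tilde x_i),\dot x_i\rangle+\kappa_i'$ almost everywhere on $\{V>0\}$.

At every state, $u_i\in X_i(t)$, so (1) gives $\langle\tilde x_i,\operatorname{sgn}(x_i-u_i)\rangle\ge0$. This inequality passes to the limits in (2). Therefore $\dot V\le-\gamma(1+V^2)$, and Lemma 1 applies. ∎

We can now state the tracking theorem. By Theorem 1, one may take $t_0=0$ if the estimator starts from zero, as the estimator integrators in [1] do. One may take $t_0=4/\gamma$ for any initial state if $\beta\ge\beta_*$.

**Theorem 5.** Consider (6) and (12) under Assumptions 1–3. Suppose that $X^\star(t)=\{x^\star(t)\}$ for all $t$, and that the estimator is at the origin at time $t_0$. For each agent $i$ and any $x(0)$, the following hold, with all hypotheses imposed on $[t_0,\infty)$.

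1. If $x_i^\star$ is locally absolutely continuous and $\|\dot x_i^\star\|\le\kappa_i/2$ almost everywhere, then
$$x_i(t)=x_i^\star(t)\qquad\forall t\ge t_0+\pi/\gamma.$$
2. If the bound in statement 1 is weakened to $\|\dot x_i^\star\|\le\kappa_i$, equality holds for all $t\ge t_0+(\pi/2+\rho)/\gamma$. Here $\rho$ is the maximum of $\|x_i^\star\|$ on $[t_0,t_0+\pi/(2\gamma)]$.
3. With no assumption on the speed of $x_i^\star$, let $v(t)\in X_i(t)$ be any locally absolutely continuous path with $\|\dot v\|\le\kappa_i/3$ almost everywhere and $\|v-x_i^\star\|\le\delta$. Then
$$\|x_i(t)-x_i^\star(t)\|\le5\delta/2\qquad\forall t\ge t_0+3\pi/(2\gamma).$$

*Proof.* For statements 1 and 2, put $v=x_i^\star$, $\delta=0$, and $\theta=1$. For statement 3, put $\theta=2/3$. Let $e=\|x_i-v\|$, and consider almost any $t>t_0$ with $e>3\delta/2$.

Since $x_i\ne x_i^\star$, Theorem 2 replaces $\operatorname{sgn}(x_i-u_i)$ in (12) by $\operatorname{sgn}(x_i-x_i^\star)$. The point $x_i^\star$ lies in the ball of radius $\delta$ about $v$, so

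$$\langle\operatorname{sgn}(x_i-v),\operatorname{sgn}(x_i-x_i^\star)\rangle\ge\sqrt{1-\delta^2/e^2}\ge\theta.$$

By (1), the second term of (12) does not increase $e$. This remains true for its limits in (2), because $v$ is continuous and locally feasible. Thus

$$\dot e\le-\theta\big[\kappa_i+\gamma(1+\|x_i\|^2)\big]+\|\dot v\|\le-\theta\gamma(1+\|x_i\|^2). \tag{13}$$

In particular, once $e\le3\delta/2$ holds, it persists.

For statements 1 and 3, let $q=e-\|v\|$. The triangle inequality gives $|q|\le\|x_i\|$. Since $2\|\dot v\|\le\theta\kappa_i$, the first inequality in (13) yields

$$\dot q\le-\theta\gamma(1+q^2)\quad\text{while }e>3\delta/2.$$

The function $\arctan q$ can decrease by less than $\pi$ in total. Hence $e\le3\delta/2$ is reached within time $\pi/(\theta\gamma)$. Both statements follow from $\|x_i-x_i^\star\|\le e+\delta$.

For statement 2, we have $\|x_i\|\ge e-\rho$ on $[t_0,t_0+\pi/(2\gamma)]$. Applying (13) and Lemma 1 to $e-\rho$ shows that $e\le\rho$ at the end of this interval. Afterwards $\dot e\le-\gamma$ until $e=0$. ∎

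**Remark 3.** Some speed condition is necessary for exact tracking by a state, since a state with locally bounded velocity is locally Lipschitz. Conversely, every locally Lipschitz $x_i^\star$ satisfies statement 1 for a suitable $\kappa_i$. If its speed has an unknown bound $L$, the choice $\kappa_i(t)=t$ gives exact tracking from time $\max\{t_0,2L\}+\pi/\gamma$.

**Remark 4.** The data or the graph may change abruptly at locally finitely many times, provided Assumptions 1–3 hold on each closed intervening interval, using one-sided limits. Initialize any new estimator blocks at zero. Statement 1 of Theorem 1, applied on successive intervals, keeps the estimator at the origin. Theorem 2 therefore holds across such changes with no recovery time.

## IV. Case Studies

Both examples are treated analytically.

### A. An Optimal Trajectory of Infinite Variation

This example uses coalescing constraints, as Robinson's counterexample does [10]. Let $p(t)=\sin^2t$ and $q=p\sin(1/p)$, with $q=0$ where $p=0$. Both $p$ and $pq$ are continuously differentiable in $t$. For $N=n=2$, consider

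$$
\begin{aligned}
\min\ &\tfrac12\big(x_{11}^2+(x_{12}+2)^2\big)+\tfrac12\|x_2\|^2\\
\text{s.t. }\ &x_{11}+x_{21}=0,\qquad \pm(p\,x_{11}-pq)-x_{12}\le0.
\end{aligned}
$$

The costs are fixed strongly convex quadratics, the LFCs are affine and $C^1$ in time, and $x_1=(0,2)$, $x_2=0$ is a Slater point. The instance thus belongs to the problem class of [1].

Eliminating the other variables leaves the function $x_{11}^2+\frac12(2+p|x_{11}-q|)^2$. Its subdifferential at $q$ is $2q+2p[-1,1]$, which contains zero because $|q|\le p$. Hence

$$x_1^\star=(q,0),\qquad x_2^\star=(-q,0).$$

Both LFCs are active at all times. When $p=1/(\pi/2+j\pi)$, we have $q=(-1)^jp$. So $q$ has infinite variation on either side of every multiple of $\pi$. No absolutely continuous state, including that of [1], can equal $x^\star$ on a closed interval of length $\pi$.

Nevertheless, the estimator (6), started from zero, satisfies (11) for any positive gains. Theorem 5 also bounds the state error. For an integer $j\ge1$, let $v=x_2^\star$ where $p\ge1/(j\pi)$, and let $v=0$ elsewhere. This path is continuous, has speed at most $4\sqrt{j\pi}$, and is within $1/(j\pi)$ of $x_2^\star$. With $\kappa_2=12\sqrt{j\pi}$, statement 3 gives $\|x_2-x_2^\star\|\le360/\kappa_2^2$ for all $t\ge3\pi/(2\gamma)$.

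### B. Power System Application

In the frequency response problem of [1], assets with limits $x_i^{\min}<x_i^{\max}$ must deliver $\sum_iA_ix_i=b(\omega(t))$, where $\omega$ is the frequency deviation. Take strongly convex costs, $A_i>0$, and a Lipschitz response curve with $|b|\le q_c$. Slater's condition holds if

$$\sum_iA_ix_i^{\min}<-q_c\qquad\text{and}\qquad q_c<\sum_iA_ix_i^{\max}.$$

The feedforward law of [1] uses $\dot\omega$. If $\omega$ is an exogenous Ornstein–Uhlenbeck sample path, this derivative almost surely exists nowhere. The path is locally Hölder, however, so Assumption 1 holds.

Let $\dot\xi_i=u_i$ describe the energy delivered by asset $i$, and start the estimator from zero. The output is bounded by the asset limits, so (11) gives

$$\xi_i(t)-\xi_i(s)=\int_s^tx_i^\star(t')\,dt'\qquad\text{for all }0\le s\le t.$$

Each asset delivers exactly its optimal energy over every time window.

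## V. Conclusions

Under convexity, Slater's condition, bounded optimal sets, and Hölder dependence on time, a distributed estimator started from zero supplies the exact TVRA optimizer in the sliding-mode sense, with no tuning to the data. This covers nonlinear global inequalities and optimal trajectories of infinite variation. When the optimizer is unique, each agent tracks it in fixed time under a bound on its own optimal speed, regardless of active-set switching. Rates for sampled implementations and robustness to delays remain open.

## VI. Appendix

### A. Proof of Lemma 2

*Step 1: nonexpansiveness.* Consider the closed proper convex function of $(v,(z_{ij})_{j\in\mathcal N_i})$ that equals $f_i(v,t)$ when

$$v\in X_i(t),\qquad h_i(v,t)-\sum_jz_{ij}\in K^\circ,$$

and equals $+\infty$ otherwise. In its proximal problem at $w_i$, minimization over $z$ for fixed $v$ gives $z_{ij}=w_{ij}+\mathcal P_K(h_i(v,t)-\sigma_i)/d_i$. The remaining problem is (5a).

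The proximal point is therefore $(u_i,(w_{ij}+\lambda_i)_j)$, and its reflection is $(2u_i-w_{i0},(w_{ij}+2\lambda_i)_j)$. The map $R$ composes these reflections with the isometry that swaps and negates opposite edge blocks. Thus $R$ is nonexpansive, and $u,\lambda$ are Lipschitz in $w$, uniformly in $t$.

*Step 2: dependence on time.* We use the classical square-root perturbation argument; compare [22]. Fix a time and a bounded set of $w_i$. By Slater's condition, there are $\hat v$ and $\vartheta>0$ such that $g_{i,m}(\hat v,t)\le-\vartheta$ for all $m$ on a compact neighborhood $J$ of that time.

Let $\Phi(v,t)$ be the objective in (5a). It is $1$-strongly convex and uniformly bounded on bounded sets, hence uniformly Lipschitz in $v$ on bounded sets. Since $\Phi(u_i,t)\le\Phi(\hat v,t)$, all the minimizers lie in one ball about $\hat v$. Between distinct times $s,t\in J$, the functions $\Phi$ and $g_{i,m}$ change on this ball by at most $\delta=C|t-s|^{\alpha'}$, for some $C,\alpha'>0$.

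By convexity, $v'=(\vartheta u_i(s)+\delta\hat v)/(\vartheta+\delta)$ belongs to $X_i(t)$. Also $\|v'-u_i(s)\|=O(\delta)$, so

$$\Phi(u_i(t),t)\le\Phi(v',t)\le\Phi(u_i(s),s)+O(\delta).$$

Exchanging $s$ and $t$ shows that the optimal values differ by $O(\delta)$. Strong convexity then gives $\|v'-u_i(t)\|^2=O(\delta)$.

After covering $[0,T]$ by finitely many such neighborhoods, we conclude that $u,\lambda,R$ are Hölder in $t$, uniformly for bounded $w$. The same argument applies to $\mathcal P_{X_i(t)}$. This proves statement 1.

*Step 3: fixed points.* Fix $t$. If $E(w,t)=0$, then $w_{i0}=u_i$ and

$$w_{ij}+w_{ji}=-2\lambda_j=-2\lambda_i.$$

By connectivity, all $\lambda_i$ equal some $\bar\lambda\in K$. The array $z_{ij}=w_{ij}+\bar\lambda$ is antisymmetric. Moreau's decomposition gives

$$\chi_i:=h_i(u_i,t)-\sum_jz_{ij}\in K^\circ,\qquad \chi_i\perp\bar\lambda. \tag{14}$$

Summing over $i$ yields the second condition in (4). By the chain rule, $\Phi$ and $f_i+\langle\bar\lambda,h_i\rangle$ have the same directional derivatives at $u_i$. Both are convex, so the first condition in (4) also holds. Hence $(u,\bar\lambda)\in X^\star(t)\times\Lambda^\star(t)$.

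Conversely, let $(x,\bar\lambda)$ satisfy (4), and put $\chi=\frac1N\sum_ih_i(x_i,t)$. Connectivity provides an antisymmetric $z$ with $\sum_jz_{ij}=h_i(x_i,t)-\chi$. Set $w_{i0}=x_i$ and $w_{ij}=z_{ij}-\bar\lambda$. Then $h_i(x_i,t)-\sigma_i=\chi+d_i\bar\lambda$, whose projection onto $K$ is $d_i\bar\lambda$. The same comparison of directional derivatives gives $u_i=x_i$, and hence $E(w,t)=0$.

*Step 4: boundedness.* Let $Z$ be the space of circulations, that is, arrays with $z_{i0}=0$, $z_{ij}=-z_{ji}$, and $\sum_jz_{ij}=0$. Adding an element of $Z$ to $w$ changes none of $u,\lambda,E$. So

$$W(t)=\{w\in Z^\perp:E(w,t)=0\}$$

is nonempty.

It is also bounded. Indeed, $u$ and $\bar\lambda$ are bounded on $W(t)$ by Step 3. The vectors $\chi_i$ in (14) are componentwise nonpositive and have bounded sum, so each is bounded. This bounds the sums $\sum_jz_{ij}$. Constant arrays are orthogonal to antisymmetric ones, so $z\perp Z$. The linear map $z\mapsto(\sum_jz_{ij})_i$ is injective on antisymmetric arrays orthogonal to $Z$. Hence $z$ is bounded.

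We claim that $w^k\in Z^\perp$ is bounded whenever $t_k\to t$ and $E(w^k,t_k)\to0$. Nonexpansiveness gives, at any fixed time,

$$\|E(w)-E(w')\|^2\le2\langle E(w)-E(w'),w-w'\rangle. \tag{15}$$

Suppose that $\|w^k\|\to\infty$ and $w^k/\|w^k\|\to\nu\in Z^\perp$ along a subsequence. The right side of (15) is nonnegative at time $t_k$ with $w'=w^k$. Dividing it by $\|w^k\|$ and taking limits gives $\langle E(w,t),\nu\rangle\le0$ for every $w$.

Take $\bar w\in W(t)$ and $w=\bar w+s\nu$ with $s>0$. Then (15) gives $\|E(w,t)\|^2\le2s\langle E(w,t),\nu\rangle\le0$. Thus $W(t)$ contains a ray, a contradiction. This proves the claim.

Statement 3 follows by projecting $w^k$ onto $Z^\perp$, extracting a convergent subsequence, and using continuity and Step 3. The claim also shows that $\bigcup_{s\in[0,T]}W(s)$ is bounded. Choosing $\bar w\in W(s)$ and applying Step 2 gives statement 2. ∎

### B. Proof of Lemma 3

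All implied constants depend only on $N,\gamma,T,B,H,\alpha$. Take $a\le\min\{1/12,1/(2B)\}$. Write $\varepsilon_i=\varepsilon(\tau_i)$ and $\bar\varepsilon=e^{-1/(2a)}$. On $[t_1,t_2]$, connectivity and the definition of $\Omega$ give

$$2^{-N}a\le\tau_i\le2a,\qquad|\dot\tau_i|\le3\gamma,\qquad\varepsilon_i\le\bar\varepsilon,\qquad\|w\|=O(a^{-1}).$$

Since all $\tau_i$ are positive, $r_i$ and the right-hand side of (6b) are continuous near the trajectory. So (6b) holds almost everywhere, and

$$\dot\mu\le\gamma\|E(w,t)\|^2-\gamma\beta\sqrt{a/2}. \tag{16}$$

It suffices to show that $\int_{t_1}^{t_2}\|E\|^2dt=O(a^2)$.

Let $\hat R_i$ be the projection of $R_i(w,t)$ onto the ball of radius $1/\tau_i$ about zero. Then $\operatorname{sat}(\tau_iR_i)=\tau_i\hat R_i$. In $\Omega$ we have $y_i=\tau_i\varepsilon_iw_i/2$, so (6b) becomes

$$\varepsilon_i\dot w_i=2\gamma(\hat R_i-w_i)-\varepsilon_i\big[\gamma\|y_i\|+(\tau_i^{-1}+\tau_i^{-2})\dot\tau_i\big]w_i. \tag{17}$$

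The last term is $O(\bar\varepsilon a^{-3})$.

We compare $w$ with a piecewise constant path, as in dynamic regret analysis [23]. Divide $[t_1,t_2]$ into at most $1+Ta^{-3/\alpha}$ pieces of length at most $a^{3/\alpha}$. On each piece, Lemma 2 provides a constant $\bar w$ with $\|\bar w\|\le B$ and $\|E(\bar w,t)\|\le Ha^3$. Therefore

$$\|R(w,t)-\bar w\|\le\|w-\bar w\|+Ha^3.$$

Since $\|\bar w_i\|\le B\le1/\tau_i$, inequality (1) gives

$$
\begin{aligned}
2\langle w-\bar w,\hat R-w\rangle
&=\|\hat R-\bar w\|^2-\|w-\bar w\|^2-\|\hat R-w\|^2\\
&\le\|R-\bar w\|^2-\|w-\bar w\|^2-\|R-\hat R\|^2-\|\hat R-w\|^2\\
&\le O(a^2)-\tfrac12\|E(w,t)\|^2.
\end{aligned}\tag{18}
$$

Let $V=\frac12\sum_i\varepsilon_i\|w_i-\bar w_i\|^2$, so that $0\le V=O(\bar\varepsilon a^{-2})$. From (17), (18), and $\dot\varepsilon_i=O(\bar\varepsilon a^{-2})$,

$$\dot V\le-\tfrac\gamma2\|E\|^2+O(a^2+\bar\varepsilon a^{-4}).$$

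Integrating on each piece and summing gives

$$\gamma\int_{t_1}^{t_2}\|E\|^2dt=O\big(a^2+\bar\varepsilon a^{-4}+\bar\varepsilon a^{-2-3/\alpha}\big)=O(a^2),$$

because $\bar\varepsilon$ vanishes faster than every power of $a$. Choose $a_*$ so that this bound is at most $a/2$ for all $a\le a_*$. Integrating (16) proves (10). ∎

### C. Proof of Lemma 4

The estimator state is bounded and Lipschitz in time. The right-hand side of (12) is bounded on bounded sets of $(x_i,t)$. A finite escape at time $t_e>0$ would therefore require $\|x_i(t)\|\to\infty$ as $t\uparrow t_e$, for some $i$.

By Slater's condition, some $\hat v$ belongs to $X_i(t)$ for all $t$ near $t_e$. Put $\Theta=\arctan\|x_i-\hat v\|$. Then $\Theta<\pi/2$ and $\Theta\to\pi/2$. By (1), the second term of (12) does not increase $\Theta$. Moreover,

$$\frac{\kappa_i+\gamma(1+\|x_i\|^2)}{1+\|x_i-\hat v\|^2}\to\gamma.$$

Fix any $U>0$. Near $t_e$, the derivative of $\Theta$ along the right-hand side of (12) is thus at most $2\gamma$, and it is at most $-\gamma/2$ whenever $\|u\|\le U$.

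Suppose first that $\mu(t_e)>0$. Then every $\tau_j(t_e)$ is positive. Otherwise, some agent with $\tau_j(t_e)=0$ would have a neighbor with a positive value. It would have $\dot\tau_j=\gamma$ just before $t_e$, contradicting $\tau_j\ge0$. Hence $w$ and $u$ are bounded near $t_e$, so $\Theta$ decreases there, a contradiction.

Suppose instead that $\mu(t_e)=0$. By statement 3 of Lemma 2, there are $U,c>0$ such that $\|u\|>U$ implies $\sum_jr_j\ge c$, for all $w$ and all $t\in[0,t_e]$. Near $t_e$, the derivative of $\Theta$ along the right-hand side is then at most

$$-\frac\gamma2+\frac{3\gamma}c\sum_jr_j.$$

Combining this with (7) and passing to (2) gives

$$\frac d{dt}\Big(\Theta-\frac3c\sum_j\tau_j\Big)\le-\frac\gamma2+\frac{3\gamma}c\sum_j\big(\beta\sqrt{\tau_j}+\tau_j^2\big)<0$$

almost everywhere near $t_e$. The function on the left is below $\pi/2$ and tends to $\pi/2$, so it cannot be decreasing. This is again a contradiction. ∎
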